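\documentclass[a4paper,reqno,11pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Prop}[Thm]{Proposition}
\theoremstyle{definition}
\newtheorem{Rem}[Thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title[A Hausdorff measure test for almost sure error bounds]{An exact Hausdorff measure test for almost sure error bounds in the Pearson Type VII location model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider arbitrary estimators of the location of the Pearson Type VII distribution with known scale. Let $I$ be the Fisher information, let $\psi_n\ge2$ be nondecreasing, and let $0<s\le1$. We prove that some estimator has error eventually at most $\psi_n/\sqrt{nI}$, almost surely, on a parameter set of positive $s$-dimensional Hausdorff measure if and only if
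\[ \sum_n \frac{\psi_n^{2s-1}}{n(\log\psi_n)^{1-s}}\,e^{-\psi_n^2/2}<\infty . \]
For $s=1$ this is the Kolmogorov--Erd\H{o}s test, which the maximum likelihood estimator obeys. On an Ahlfors $s$-regular set the test holds without the logarithm, so such sets are not extremal when $s<1$. For $\psi_n^2=2\log\log n+\beta\log\log\log n$, the largest Hausdorff and packing dimensions of the parameter set are $(\beta-1)/2$ and $(\beta+1)/2$, each truncated to $[0,1]$.
\end{abstract}

\keywords{Pearson Type VII distribution, maximum likelihood estimator, law of the iterated logarithm, integral test, superefficiency, Hausdorff measure}
\subjclass[2020]{Primary 62F12; Secondary 60F15, 28A78}
\maketitle

\section{Introduction}

The Pearson Type VII family, which contains the Cauchy distribution, is a standard example of a regular location model whose likelihood can have several local maxima; see Reeds \cite{Reeds}. Its maximum likelihood estimator (MLE) is nevertheless efficient in several senses. Bai and Fu \cite{BaiFu} proved Bahadur efficiency in the Cauchy case. For the whole family, Okamura \cite{Okamura} proved strong consistency, asymptotic normality, Bahadur efficiency, convergence of the normalized variance and a law of the iterated logarithm. His variance and deviation constants match the classical lower bounds of Cram\'er--Rao and Bahadur. His law of the iterated logarithm comes with no lower bound, and we ask how far another estimator can improve on it.

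An answer must allow exceptional parameters, because Hodges' estimator is eventually exact at one point. For the asymptotic variance, Le Cam \cite{LeCam} and Bahadur \cite{Bahadur} showed that the exceptional set is Lebesgue null, and Vovk \cite{Vovk} obtained countability for a criterion based on error probabilities. These results concern the law of the estimator at each sample size separately.

For the whole sequence of errors, the need for a factor $\sqrt{\log\log n}$ goes back to Farrell \cite{Farrell}; see also Chen and Li \cite{ChenLi} and Kirichenko and Gr\"unwald \cite{KG}. The work closest to ours is that of Duchi and Haque \cite{DH}. They add up the errors of two-point tests along a Cantor set. For regular location families they conclude that a deterministic error bound, valid for all $n$ with probability $1-\alpha$ at every parameter, is infinitely often at least $\frac12\sqrt{(1-\alpha)\log\log n/(nI)}$. This is smaller than the bound satisfied by the MLE by a factor of at least $2\sqrt2$. Sharp constants and higher-order terms are available for procedures built on a prescribed random walk. The classical result is the integral test of Kolmogorov, Erd\H{o}s \cite{Erdos} and Feller \cite{Feller}; see \cite{Bals,RM} for recent work on sequential procedures.

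In this paper we find an exact integral test over all estimators, for parameter sets of each positive Hausdorff dimension.

Let $m>1/2$. Under $P_\theta$, let $X_1,X_2,\dots$ be i.i.d.\ with density
\[ c_m\left(1+(x-\theta)^2\right)^{-m},\qquad x\in\R, \]
where $c_m$ normalizes the density. The inverse of the Fisher information is
\[ \sigma_m^2\coloneqq\frac{m+1}{m(2m-1)}. \]
Let $\hat\theta_n$ be the smallest maximizer of the likelihood of $X_1,\dots,X_n$. It is translation equivariant and does not depend on $m$. Writing $\log_k$ for the $k$-fold iterated logarithm, \cite[Theorem 1.3]{Okamura} states that
\begin{equation}\label{eq:LIL}
\limsup_{n\to\infty}\sqrt{\frac{n}{2\log_2n}}\,(\hat\theta_n-\theta)=\sigma_m,\qquad P_\theta\text{-a.s.}
\end{equation}
A one-sided bound can be improved by simply shifting the estimator, so we consider absolute errors.

An \emph{estimator} $T$ is any sequence of Borel functions $T_n=T_n(X_1,\dots,X_n)$. An \emph{envelope} is a nondecreasing sequence $\psi=(\psi_n)_{n\ge1}$ with $\psi_1\ge2$. Let
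\[ \Theta_m(T,\psi)\coloneqq\left\{\theta\in\R : P_\theta\left(|T_n-\theta|\le\frac{\sigma_m\psi_n}{\sqrt n}\text{ for all large }n\right)>0\right\}. \]
We denote $s$-dimensional Hausdorff measure by $\cH^s$, and put
\[ \Gamma_s(x)\coloneqq\frac{x^{2s-1}}{(\log x)^{1-s}}\,e^{-x^2/2},\qquad \widetilde\Gamma_s(x)\coloneqq x^{2s-1}e^{-x^2/2},\qquad x\ge2 . \]

We begin with the lower bound, in which the estimator may depend on $m$.

\begin{Thm}[Lower bound]\label{thm:lower}
Let $0<s\le1$ and let $\psi$ be an envelope with $\sum_n\Gamma_s(\psi_n)/n=\infty$. Then, for every $m>1/2$ and every estimator $T$,
\[ \cH^s\left(\Theta_m(T,\psi)\right)=0 . \]
\end{Thm}

The proof compares all pairs of parameters at once and turns the comparisons into a covering bound.

The set $\Theta_m(\hat\theta,\psi)$ is $\R$ if $\sum_n\Gamma_1(\psi_n)/n<\infty$, and is empty otherwise (Remark \ref{rem:MLE}). Thus the case $s=1$ says that an envelope violated by the MLE is violated by every estimator at almost every parameter.

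For the converse, we say that $\psi$ is \emph{attainable} on a compact set $K\subset\R$ if there is one estimator $T$ such that, for every $m>1/2$,
\begin{itemize}
\item[(a)] if $\theta\in K$, then $P_\theta$-a.s.\ $|T_n-\theta|\le\sigma_m\psi_n/\sqrt n$ for all large $n$;
\item[(b)] if $\theta\notin K$, then $P_\theta$-a.s.\ $T_n=\hat\theta_n$ for all large $n$.
\end{itemize}
Like the MLE, such an estimator needs no knowledge of $m$.

\begin{Thm}[Sharpness]\label{thm:upper}
Let $0<s\le1$ and let $\psi$ be an envelope with $\sum_n\Gamma_s(\psi_n)/n<\infty$. Then $\psi$ is attainable on a compact set $K$ with $\cH^s(K)>0$.
\end{Thm}

Together, the two theorems have the form of Jarn\'ik's theorem in Diophantine approximation \cite{Jarnik}.

One might expect a self-similar Cantor set to serve as $K$, but the next result shows that it does not always do so. A compact set $K$ is \emph{Ahlfors $s$-regular} if it carries a probability measure $\mu$ such that, for some $A\ge1$,
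\begin{equation}\label{eq:AR}
A^{-1}r^s\le\mu([x-r,x+r])\le Ar^s,\qquad x\in K,\ 0<r\le1 .
\end{equation}

\begin{Thm}[Regular sets]\label{thm:regular}
Let $0<s\le1$, let $K$ and $\mu$ satisfy \eqref{eq:AR}, and let $\psi$ be an envelope.

\noindent\textup{(i)} If $\sum_n\widetilde\Gamma_s(\psi_n)/n<\infty$, then $\psi$ is attainable on $K$.

\noindent\textup{(ii)} If $\sum_n\widetilde\Gamma_s(\psi_n)/n=\infty$, then $\mu(\Theta_m(T,\psi))=0$ for every $m>1/2$ and every estimator $T$.
\end{Thm}

For example, suppose that
\[ \psi_n^2=2\log_2n+(1+2s)\log_3n+\gamma\log_4n \]
for large $n$. This envelope is attainable on some set of positive $\cH^s$-measure if and only if $\gamma>2s$. It is attainable on a given $s$-regular set if and only if $\gamma>2$. With $s=\log2/\log3$, the latter is the exact answer, in our model, for the Cantor set used in \cite{DH}. The factor $\psi_n^{2s}$ is a covering number at the scale $\psi_n^{-2}$. Covering numbers at this scale also occur in the test of Khoshnevisan, Levin and M\'endez-Hern\'andez \cite{KLM} for exceptional times of dynamical random walks.

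Finally, we compute the largest Hausdorff dimension $\dim_H$ and the largest packing dimension $\dim_P$. Let $[x]_0^1\coloneqq\min\{1,\max\{0,x\}\}$.

\begin{Thm}[Dimensions]\label{thm:dim}
Let $m>1/2$ and $\beta\in\R$, and let $\psi$ be an envelope with $\psi_n^2=2\log_2n+\beta\log_3n$ for large $n$. Then
\[ \max_T\dim_H\Theta_m(T,\psi)=\left[\frac{\beta-1}{2}\right]_0^1,\qquad \max_T\dim_P\Theta_m(T,\psi)=\left[\frac{\beta+1}{2}\right]_0^1 . \]
Each maximum is the corresponding dimension of a compact set on which $\psi$ is attainable.
\end{Thm}

The MLE satisfies this envelope exactly when $\beta>3$. So the coefficient $3$ can be lowered on sets of positive dimension, at the price given by Theorem \ref{thm:dim}, whereas the leading constant in \eqref{eq:LIL} cannot be lowered for the absolute error on any such set.

Sections \ref{sec:lower}--\ref{sec:dim} prove the four theorems in order. The letters $c$ and $C$ denote positive constants that may change from line to line. They, and the meaning of ``large'', may depend on the fixed data such as $m$, $s$, $\psi$ and $K$. We write $x\asymp y$ if $cy\le x\le Cy$. We abbreviate $\sigma_m$ to $\sigma$, and $Z$ denotes a standard normal variable.

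\section{Proof of Theorem \ref{thm:lower}}\label{sec:lower}

The proof has a probabilistic part and a combinatorial part. We divide the small distances into bands $\Delta_j$. If $|\theta-\theta'|\in\Delta_j$, an estimator within the envelope has to choose between $\theta$ and $\theta'$ by a certain time $n_j$. This costs one of the two parameters an error probability of order $w_j$, defined below (Lemma \ref{lem:two-point}). The costs of different bands add up (Lemma \ref{lem:second}), so each parameter can pay for only a sparse set of bands (Proposition \ref{prop:key}). Proposition \ref{prop:cover} then shows that a set has few elements at each resolution if all its pairs are paid for in this way.

Let $\rho(x)\coloneqq m\log(1+x^2)$. Its first three derivatives are bounded, and $|\rho'|\le m$. We realize all the laws $P_\theta$ on one probability space by $X_i=\theta+\xi_i$, where the $\xi_i$ are i.i.d.\ with density $c_me^{-\rho}$. By \cite[Section 3]{Okamura},
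\[ E[\rho'(\xi_1)]=0,\qquad E[\rho'(\xi_1)^2]=E[\rho''(\xi_1)]=\sigma^{-2}. \]
Let $S_n\coloneqq\sigma\sum_{i\le n}\rho'(\xi_i)$. Its increments are i.i.d.\ and bounded, with mean $0$ and variance $1$. By the theorem of Koml\'os, Major and Tusn\'ady \cite{KMT}, we may assume that the space carries a standard Brownian motion $W$ with
\begin{equation}\label{eq:KMT}
P\left(\max_{k\le n}|S_k-W(k)|>C\log n+x\right)\le Ce^{-cx},\qquad n\ge1,\ x>0 .
\end{equation}
Let $\ell_n\coloneqq\max\{4,\log_2(n+2)\}$.

\begin{Lem}\label{lem:MLE}
Almost surely, $\hat\theta_n-\theta=\sigma W(n)/n+O(n^{-1}\log n)$. In particular, $|\hat\theta_n-\theta|\le2\sigma\sqrt{\ell_n/n}$ for all large $n$.
\end{Lem}

\begin{proof}
Let $e_n\coloneqq\hat\theta_n-\theta$ and $\eta_n\coloneqq\sqrt{\ell_n/n}$. By \cite[Theorem 1.1]{Okamura}, $e_n\to0$ a.s. Taylor's formula and the law of the iterated logarithm for $\sum_i\rho''(\xi_i)$ give
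\[ 0=\frac1n\sum_{i=1}^n\rho'(\xi_i-e_n)=\frac{S_n}{\sigma n}-e_n\left(\sigma^{-2}+O(\eta_n)+O(|e_n|)\right). \]
Since $S_n/n=O(\eta_n)$, we obtain $e_n=O(\eta_n)$, and then $e_n=\sigma S_n/n+O(\eta_n^2)$. By \eqref{eq:KMT} and the Borel--Cantelli lemma, $S_n-W(n)=O(\log n)$. The last assertion follows from the law of the iterated logarithm for $W$.
\end{proof}

We next make the usual truncation of the envelope. Let
\[ \psi_n^*\coloneqq\min\left\{\max\{\psi_n,\sqrt{\ell_n}\},\,2\sqrt{\ell_n}\right\}. \]

\begin{Lem}\label{lem:trunc}
Let $\Gamma$ be $\Gamma_s$ or $\widetilde\Gamma_s$. The series $\sum_n\Gamma(\psi_n)/n$ and $\sum_n\Gamma(\psi_n^*)/n$ converge or diverge together. If they converge, then $\psi_n^*\le\psi_n$ for large $n$. In either case, for each $T$ there is an estimator $T^*$ with $\Theta_m(T,\psi)\subset\Theta_m(T^*,\psi^*)$.
\end{Lem}

\begin{proof}
The function $\Gamma$ decreases on $[2,\infty)$. If $\psi_n<\sqrt{\ell_n}$, the $n$th partial sums of both series are at least $\Gamma(\sqrt{\ell_n})\log n$, which tends to infinity. So both series diverge if this happens infinitely often. Otherwise $\psi_n^*=\min\{\psi_n,2\sqrt{\ell_n}\}$ for large $n$, and it suffices to note that $\sum_n\Gamma(2\sqrt{\ell_n})/n<\infty$.

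For the last assertion, let $T_n^*=\hat\theta_n$ if $\psi_n>2\sqrt{\ell_n}$ and $T_n^*=T_n$ otherwise, and use Lemma \ref{lem:MLE}.
\end{proof}

The envelope in Theorem \ref{thm:dim} agrees with $\psi^*$ for large $n$. Hence, in the proofs of all four theorems, we may and do assume that
\begin{equation}\label{eq:range}
\ell_n\le\psi_n^2\le4\ell_n,\qquad n\ge1 .
\end{equation}

Let $a_n\coloneqq\sigma\psi_n/\sqrt n$. We use the sequence $e^{j/\log j}$ of Erd\H{o}s \cite{Erdos}, but apply it to distances. Let
\[ r_j\coloneqq e^{-j/\log j}\quad(j\ge8),\qquad \Delta_j\coloneqq(r_j,r_{j-1}]\quad(j\ge9). \]
The \emph{bands} $\Delta_j$ partition $(0,r_8]$, and
\begin{equation}\label{eq:band}
\frac1{2\log j}\le\log\frac{r_{j-1}}{r_j}\le\frac1{\log j},\qquad r_{j-1}-r_j\le\frac{2r_j}{\log j}.
\end{equation}
All sums over $j$ are over $j\ge9$. Define
\[ n_j\coloneqq\min\{n\ge1:2a_n\le r_j\},\qquad u_j\coloneqq\psi_{n_j},\qquad w_j\coloneqq\frac{e^{-u_j^2/2}}{u_j}, \]
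and
\[ b(x)\coloneqq\log x\cdot\log\log x . \]
The sequence $(w_j)$ is nonincreasing, and $n_j\to\infty$. If $n_j\ge2$, then
\[ \frac{2\sigma u_j}{\sqrt{n_j}}\le r_j<2a_{n_j-1}\le\frac{2\sigma u_j}{\sqrt{n_j-1}}. \]
Together with \eqref{eq:range}, this shows that for large $j$,
\begin{equation}\label{eq:nj}
n_j=\left\lceil\frac{4\sigma^2u_j^2}{r_j^2}\right\rceil,\qquad \log n_j\sim\frac{2j}{\log j},\qquad \frac{\log j}{2}\le u_j^2\le5\log j .
\end{equation}

\begin{Lem}\label{lem:series}
The series $\sum_n\Gamma_s(\psi_n)/n$ converges if and only if $\sum_jw_jb(j)^{s-1}$ does. The series $\sum_n\widetilde\Gamma_s(\psi_n)/n$ converges if and only if $\sum_jw_j(\log j)^{s-1}$ does.
\end{Lem}

\begin{proof}
Let $\Gamma$ be either function, let $g(t)\coloneqq\Gamma(\psi_{\lfloor e^t\rfloor})$, and let $t_j\coloneqq j/\log j$. Then $\sum_n\Gamma(\psi_n)/n<\infty$ if and only if $\int_0^\infty g(t)\,dt<\infty$. Since $g$ is nonincreasing, \eqref{eq:band} shows that for any fixed $\lambda>0$ this is equivalent to $\sum_jg(\lambda t_j)/\log j<\infty$. By \eqref{eq:nj}, $g(3t_j)\le\Gamma(u_j)\le g(t_j)$ for large $j$. So the condition is also equivalent to $\sum_j\Gamma(u_j)/\log j<\infty$. Now use $u_j^2\asymp\log j$.
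\end{proof}

We will repeatedly use the following consequence of summation by parts and the monotonicity of $(w_j)$. For nonnegative sequences $(x_j)$ and $(y_j)$,
\begin{equation}\label{eq:Abel}
\sum_{j\le N}x_j=O\Bigl(\sum_{j\le N}y_j\Bigr)\ \text{ and }\ \sum_jw_jy_j<\infty\quad\Longrightarrow\quad\sum_jw_jx_j<\infty .
\end{equation}
We also note that $\sum_{j\le N}b(j)^{s-1}\sim Nb(N)^{s-1}$, and similarly with $\log$ in place of $b$.

Let
\[ U_j\coloneqq\frac{W(n_j)}{\sqrt{n_j}},\qquad A_j\coloneqq\left\{\bigl||U_j|-u_j\bigr|\le\frac{11}{u_j}\right\}. \]
Then $P(A_j)\le Cw_j$. The next lemma is a version of the second moment estimate in \cite{Erdos}. We need it for arbitrary sets of indices.

\begin{Lem}\label{lem:second}
There are $j_1$ and $C_1$ such that every finite set $J$ of integers $j\ge j_1$ satisfies
\[ E\Bigl[\Bigl(\sum_{j\in J}\one_{A_j}\Bigr)^2\Bigr]\le C_1\left(w(J)+w(J)^2\right),\qquad\text{where } w(J)\coloneqq\sum_{j\in J}w_j . \]
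\end{Lem}

\begin{proof}
Let $j<k$ be large, and let $\kappa\coloneqq\sqrt{n_j/n_k}$ be the correlation of $U_j$ and $U_k$. By \eqref{eq:nj}, $u_j\le u_k$ and \eqref{eq:band},
\[ \frac{n_j}{n_k}\le\frac{n_j}{n_j-1}\cdot\frac{r_k^2}{r_j^2}\le\frac{r_k}{r_j}. \]
Therefore
\begin{equation}\label{eq:corr}
\kappa\le\exp\left(-\frac{k-j}{4\log k}\right).
\end{equation}
On $A_j$ we have $|U_j|\le u_j+11/u_j\le u_k+11/u_k$. Hence
\[ P(A_k\mid A_j)\le P\left(\sqrt{1-\kappa^2}\,|Z|\ge(1-\kappa)u_k-\frac{22}{u_k}\right). \]
If $\kappa\le u_k^{-2}$, the right side is at most $P(|Z|\ge u_k-23/u_k)\le Cw_k$.

Suppose that $\kappa>u_k^{-2}$, and put $t\coloneqq(1-\kappa)u_k^2$. If $t\ge44$, the threshold above is at least $(1-\kappa)u_k/2$, so the probability is at most $2e^{-t/16}$. Thus it is at most $Ce^{-t/16}$ for every $t$. By \eqref{eq:corr} and \eqref{eq:nj},
\[ t\ge\frac{\min\{4\log k,\,k-j\}}{16},\qquad k-j\le4\log k\cdot\log(5\log k)\le(4\log k)^2 . \]
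Hence $t\ge\sqrt{k-j}/16$.

In both cases $P(A_j\cap A_k)\le Cw_j\bigl(w_k+e^{-\sqrt{k-j}/256}\bigr)$. Summing over pairs in $J$ and adding the diagonal terms proves the lemma.
\end{proof}

The following is Le Cam's two-point bound, localized to the event $A_j$.

\begin{Lem}\label{lem:two-point}
There are $j_2$ and $c_1>0$ with the following property. Let $j\ge j_2$, $|\theta-\theta'|\in\Delta_j$ and $n=n_j$. If $\phi,\phi':\R^n\to[0,1]$ are Borel and $\phi+\phi'\ge1$, then
\[ E\left[\phi(\theta+\xi)\one_{A_j}\right]+E\left[\phi'(\theta'+\xi)\one_{A_j}\right]\ge2c_1w_j, \]
where $\theta+\xi\coloneqq(\theta+\xi_1,\dots,\theta+\xi_n)$.
\end{Lem}

\begin{proof}
Let $d\coloneqq\theta'-\theta$ and $z\coloneqq d\sqrt n/(2\sigma)$. By \eqref{eq:band} and \eqref{eq:nj},
\begin{equation}\label{eq:z}
u_j\le|z|\le u_j\left(1+\frac2{\log j}\right)\le u_j+\frac{10}{u_j}.
\end{equation}
Let $\Omega_j$ be the event that
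\[ |S_n-W(n)|\le n^{1/4}\quad\text{and}\quad\Bigl|\sum_{i\le n}\rho''(\xi_i)-n\sigma^{-2}\Bigr|\le n^{3/4}. \]
By \eqref{eq:KMT} and Hoeffding's inequality, $P(\Omega_j^c)\le C/n_j$. This is $o(w_j)$, because \eqref{eq:nj} gives $w_j\ge j^{-3}$ and $n_j\ge e^{j/\log j}$ for large $j$.

Let $p_\theta$ be the density of $\theta+\xi$. Put $\Lambda\coloneqq\log(p_{\theta'}/p_\theta)$ and $G\coloneqq\{x\in\R^n:|\Lambda(x)|\le1\}$. On $\Omega_j$,
\begin{align*}
\Lambda(\theta+\xi)&=d\sum_{i\le n}\rho'(\xi_i)-\frac{d^2}2\sum_{i\le n}\rho''(\xi_i)+O(n|d|^3)\\
&=2z(U_j-z)+O(u_j^3n^{-1/4}).
\end{align*}
For large $j$ the last error is at most $1/2$ in absolute value, uniformly in $\theta$ and $\theta'$. Using \eqref{eq:z}, we obtain
\[ \Omega_j\cap\left\{|U_j-z|\le\frac1{4|z|}\right\}\subset\Omega_j\cap\{\theta+\xi\in G\}\subset A_j . \]
The first inclusion and \eqref{eq:z} give $P(\theta+\xi\in G)\ge cw_j$. The second inclusion also holds with $\theta'$ in place of $\theta$, since exchanging the parameters leaves $G$ unchanged. Hence the sum in the statement is at least
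\[ \int_G(\phi p_\theta+\phi'p_{\theta'})\,dx-2P(\Omega_j^c)\ge e^{-1}\int_Gp_\theta\,dx-o(w_j)\ge cw_j. \qedhere \]
\end{proof}

Let $\Theta$ be a subset of an interval $[i,i+1)$, $i\in\mathbb Z$. A \emph{labeling} of $\Theta$ is a family $(\cC(\theta))_{\theta\in\Theta}$ of sets of integers $j\ge9$ such that, for some $j_0$,
\begin{equation}\label{eq:label}
\theta,\theta'\in\Theta,\quad|\theta-\theta'|\in\Delta_j,\quad j\ge j_0\quad\Longrightarrow\quad j\in\cC(\theta)\cup\cC(\theta').
\end{equation}

\begin{Prop}[labelings of bounded cost]\label{prop:key}
For every estimator $T$, the set $\Theta_m(T,\psi)$ is covered by countably many Borel sets $\Theta$, each of which has a labeling such that
\begin{equation}\label{eq:cost}
\sum_{j\in\cC(\theta)}w_j\le1,\qquad\theta\in\Theta,
\end{equation}
and such that the sets $\{\theta\in\Theta:j\in\cC(\theta)\}$ are Borel.
\end{Prop}

\begin{proof}
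Let $\delta\coloneqq c_1^2/(2C_1)$. Fix integers $N>k\ge1$ and a dyadic cube $Q\subset\R^k$ of side $2^{-k}$. Let $Y$ be uniform on $Q$ and independent of $((\xi_i)_i,W)$. Define
\[ F_\theta\coloneqq\left\{|T_n(Y,\theta+\xi_{k+1},\dots,\theta+\xi_n)-\theta|>a_n\text{ for some }n\ge N\right\} \]
and, for $i\in\mathbb Z$,
\[ \Theta\coloneqq\{\theta\in[i,i+1):P(F_\theta)\le\delta\}. \]
As $k,N,Q,i$ vary we obtain countably many sets, which are Borel by Fubini's theorem.

We show that they cover $\Theta_m(T,\psi)$. If $\theta\in\Theta_m(T,\psi)$, then for some $N$ the event $H\coloneqq\{|T_n-\theta|\le a_n\text{ for all }n\ge N\}$ has positive $P_\theta$-probability. The cubes of side $2^{-k}$ containing $(X_1,\dots,X_k)$, $k\ge1$, generate a filtration whose limit is the $\sigma$-field of the whole sample. By L\'evy's zero--one law, there are $k$ and $Q$ with
\[ P_\theta\left(H^c\mid(X_1,\dots,X_k)\in Q\right)\le\delta e^{-m}. \]
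This remains true when $N$ is increased, so we may take $N>k$. Since $|\rho'|\le m$, the conditional density of $(X_1,\dots,X_k)$ on $Q$ is at least $\exp(-mk2^{-k})\ge e^{-m}$ times the uniform density. Therefore $P(F_\theta)\le\delta$.

Now fix one of the sets $\Theta$. Choose $j_0\ge\max\{9,j_1,j_2\}$ with $n_{j_0}\ge N$, and let
\[ \cC(\theta)\coloneqq\{j\ge j_0:P(F_\theta\cap A_j)\ge c_1w_j\}. \]
The required measurability again follows from Fubini's theorem.

Suppose that $|\theta-\theta'|\in\Delta_j$ with $j\ge j_0$, and let $n=n_j$. Put
\[ \phi(x)\coloneqq P\left(|T_n(Y,x_{k+1},\dots,x_n)-\theta|>a_n\right), \]
and define $\phi'$ in the same way with $\theta'$. Since $|\theta-\theta'|>r_j\ge2a_n$, we have $\phi+\phi'\ge1$. Lemma \ref{lem:two-point} and the independence of $Y$ give
\[ P(F_\theta\cap A_j)+P(F_{\theta'}\cap A_j)\ge2c_1w_j . \]
This proves \eqref{eq:label}.

Finally, let $\theta\in\Theta$ and let $J\subset\cC(\theta)$ be finite. By the Cauchy--Schwarz inequality and Lemma \ref{lem:second},
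\[ c_1^2w(J)^2\le\Bigl(E\Bigl[\one_{F_\theta}\sum_{j\in J}\one_{A_j}\Bigr]\Bigr)^2\le\delta C_1\left(w(J)+w(J)^2\right). \]
By the choice of $\delta$, this gives $w(J)\le1$, and \eqref{eq:cost} follows.
\end{proof}

We turn to the combinatorial part. Its first step uses the counting argument behind Landau's inequality for the scores of a tournament \cite{Landau}. Its second step averages over the starting generation, and this is what produces the exact power of the logarithm in $\Gamma_s$.

\begin{Prop}[covering bound]\label{prop:cover}
Let $0<s\le1$ and let $(\cC(\theta))_{\theta\in\Theta}$ be a labeling of $\Theta$. For all large $N$, the set
\[ \Theta^{(N)}\coloneqq\left\{\theta\in\Theta:\#(\cC(\theta)\cap[1,N])\le10^{-3}Nb(N)^{s-1}\right\} \]
can be covered by at most $e^{-\sqrt N}r_N^{-s}$ intervals of length $r_N$.
\end{Prop}

\begin{proof}
Write $b=b(N)$ and $N'=\lceil\sqrt N\rceil$, and assume that $N'\ge j_0$. A \emph{$k$-cell} is a half-open dyadic interval of length $2^{-k}$. Let $h$ be the least integer with $2^h\ge b$. Let $k_1$ be the least integer with $2^{-k_1}\le r_{N'}$, and $k_2$ the greatest integer with $2^{-k_2}\ge r_N$. Put $q\coloneqq\lfloor(k_2-k_1)/h\rfloor-1$. Then
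\begin{equation}\label{eq:q}
h\sim\frac{\log\log N}{\log2},\qquad k_1=O(\sqrt N),\qquad q\sim\frac Nb,\qquad b^q\le2^{k_2}\le\frac1{r_N}.
\end{equation}
Below, $k$ ranges over $k_1\le k<k_1+qh$. For these $k$, every number in $(2^{-k-h},2^{-k})$ belongs to a band $\Delta_j$ with $N'<j\le N$.

\smallskip
\emph{Step 1: ranks.}
Say that $\theta\in\Theta$ \emph{marks} a $(k+h)$-cell if the cell contains a point $x$ such that either $|x-\theta|\le2^{-k-h}$, or
\[ |x-\theta|\in\Delta_j\cap(2^{-k-h},2^{-k})\quad\text{for some }j\in\cC(\theta). \]
Let $D_k(\theta)$ be the number of $(k+h)$-cells marked by $\theta$. By \eqref{eq:label}, if two points of $\Theta$ lie in the same $k$-cell, then one of them marks the $(k+h)$-cell of the other.

In each $k$-cell, list the $(k+h)$-cells that meet $\Theta$, in nondecreasing order of the minimum of $D_k$ over their intersection with $\Theta$. Let $R_k(\theta)$ be the position of the cell of $\theta$ in its list. We claim that
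\begin{equation}\label{eq:rank}
R_k(\theta)\le2D_k(\theta).
\end{equation}
Indeed, let $R=R_k(\theta)$ and choose a minimizer of $D_k$ in each of the first $R$ cells. Each of these points marks at most $D_k(\theta)$ cells. Each marks its own cell, and each pair accounts for at least one further mark. Hence $R(R+1)/2\le RD_k(\theta)$, which gives \eqref{eq:rank}.

\smallskip
\emph{Step 2: averaging.}
Let $N'<j\le N$. By \eqref{eq:band}, $\Delta_j$ has length at most $4r_j/\log N$. So the set $\{x:|x-\theta|\in\Delta_j\}$ meets at most $4+8\cdot2^{k+h}r_j/\log N$ of the $(k+h)$-cells. Moreover, $\Delta_j$ meets $(2^{-k-h},2^{-k})$ only if $2^{-h-1}<2^kr_j<1$. There are at most $h+1$ such $k$, and the sum of $2^kr_j$ over them is at most $2$. Therefore one index $j\in\cC(\theta)$ contributes at most
\[ 4(h+1)+\frac{16\cdot2^h}{\log N}\le8h+32\log\log N\le40h \]
to $\sum_kD_k(\theta)$. The condition $|x-\theta|\le2^{-k-h}$ contributes at most $3$ for each $k$. By \eqref{eq:rank},
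\[ \sum_{k=k_1}^{k_1+qh-1}R_k(\theta)\le6qh+80h\,\#(\cC(\theta)\cap[1,N]). \]
Split this sum according to the residue of $k$ modulo $h$. If $\theta\in\Theta^{(N)}$, then for some $p\in\{0,\dots,h-1\}$,
\begin{equation}\label{eq:phase}
\sum_{i=0}^{q-1}R_{k_1+p+ih}(\theta)\le6q+0.08\,Nb^{s-1}\le\frac{qb^s}{10}.
\end{equation}
The last inequality holds for large $N$, because $q\sim N/b$ and $b^s\to\infty$.

\smallskip
\emph{Step 3: counting.}
The $(k_1+p+qh)$-cell of $\theta$ is determined by $p$, the $(k_1+p)$-cell of $\theta$ and the $q$ ranks in \eqref{eq:phase}. There are at most $h2^{k_1+h}$ choices for the first two data. The number of sequences of $q$ positive integers with sum at most $qb^s/10$ is at most
\[ \frac{(qb^s/10)^q}{q!}\le\left(\frac{eb^s}{10}\right)^q\le e^{-q}r_N^{-s}. \]
Each of the resulting cells has length at most $2^{2h-k_2}\le2^{2h+1}r_N$. Thus $\Theta^{(N)}$ is covered by at most $h2^{k_1+3h+1}e^{-q}r_N^{-s}$ intervals of length $r_N$. By \eqref{eq:q}, this is at most $e^{-\sqrt N}r_N^{-s}$ for large $N$.
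\end{proof}

We can now prove Theorem \ref{thm:lower}. By Lemma \ref{lem:series}, $\sum_jw_jb(j)^{s-1}=\infty$. Let $\Theta$ be one of the sets in Proposition \ref{prop:key}, and let $\theta\in\Theta$. If $\theta\notin\Theta^{(N)}$ for all large $N$, then
\[ \sum_{j\le N}b(j)^{s-1}=O\bigl(\#(\cC(\theta)\cap[1,N])\bigr). \]
By \eqref{eq:Abel} and \eqref{eq:cost}, the series $\sum_jw_jb(j)^{s-1}$ would then converge, a contradiction. Hence $\Theta\subset\bigcup_{N\ge N_0}\Theta^{(N)}$ for every $N_0$.

For large $N_0$, Proposition \ref{prop:cover} therefore covers $\Theta$ by intervals of length at most $r_{N_0}$, such that the $s$th powers of their lengths have sum at most $\sum_{N\ge N_0}e^{-\sqrt N}$. Letting $N_0\to\infty$ gives $\cH^s(\Theta)=0$. Taking the countable union proves Theorem \ref{thm:lower}.

\begin{Rem}
This section uses only the boundedness of $\rho',\rho'',\rho'''$, the identities for the Fisher information, and the strong consistency of the MLE. Hence Theorem \ref{thm:lower} holds for every location family with these properties, with $\sigma^2$ the inverse Fisher information.
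\end{Rem}

\section{Proof of Theorem \ref{thm:upper}}\label{sec:upper}

The proof consists of two constructions. Proposition \ref{prop:estimator} gives an estimator for an arbitrary compact set $K$. It tests a candidate $x\in K$ only at the times corresponding to distances from $x$ to other points of $K$. Lemma \ref{lem:Cantor} gives large sets whose distances fall into few bands. These sets are built from arithmetic progressions of slowly increasing length.

For a compact set $K$ and $x\in K$, let
\[ \cJ_K(x)\coloneqq\{j\ge9:|x-y|\in\Delta_j\text{ for some }y\in K\}. \]
This set does not depend on $m$, although $n_j$ and $w_j$ do.

\begin{Prop}[elimination estimator]\label{prop:estimator}
Suppose that
\begin{equation}\label{eq:suff}
\sum_{j\,:\,j+3\in\cJ_K(\theta)}w_j<\infty
\end{equation}
for every $\theta\in K$ and every $m>1/2$. Then $\psi$ is attainable on $K$.
\end{Prop}

\begin{proof}
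We first estimate $\sigma$. We have $v\coloneqq E[(1+\xi_1^2)^{-1}]=1-1/(2m)$, so that $\sigma^2=(3-2v)(1-v)/v$. Let
\[ \hat v_n\coloneqq\frac1n\sum_{i=1}^n\frac1{1+(X_i-\hat\theta_n)^2},\qquad\hat\sigma_n\coloneqq\sqrt{\frac{(3-2\hat v_n)(1-\hat v_n)}{\hat v_n}} . \]
The function $(1+x^2)^{-1}$ is bounded and Lipschitz. By Lemma \ref{lem:MLE} and the law of the iterated logarithm,
\begin{equation}\label{eq:sigma}
\hat\sigma_n=\sigma+O(n^{-1/3})\quad\text{a.s.}
\end{equation}

Next we define $T_n$. Let $k$ be the integer with $2\hat\sigma_n\psi_n/\sqrt n\in\Delta_{k-1}$. If there is no such $k\ge24$, put $T_n\coloneqq\hat\theta_n$. Otherwise, for $k/2\le j\le k$, let
\[ t_{n,j}\coloneqq\min\left\{t\in\{1,\dots,n\}:\frac{2\hat\sigma_n\psi_t}{\sqrt t}\le r_{j-2}\right\}. \]
The set on the right contains $n$. Let $\cS_n$ be the set of $x\in K$ such that
\[ |x-\hat\theta_n|<\frac{r_{\lceil k/2\rceil}}2\qquad\text{and}\qquad|x-\hat\theta_{t_{n,j}}|<\frac{r_j}2\quad\text{for all }j\in\cJ_K(x)\cap[k/2,k]. \]
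Put $T_n\coloneqq(\inf\cS_n+\sup\cS_n)/2$ if $\cS_n\ne\emptyset$, and $T_n\coloneqq\hat\theta_n$ otherwise. This rule does not involve $m$. Given the values of $k$ and the $t_{n,j}$, the condition that $\cS_n$ meets a fixed subset of $\R$ is an open condition on $(\hat\theta_1,\dots,\hat\theta_n)$. Hence $T_n$ is Borel.

The diameter of $\cS_n$ is at most $r_k$. Otherwise two points $x,y\in\cS_n$ would satisfy $r_k<|x-y|<r_{\lceil k/2\rceil}$. Then $|x-y|\in\Delta_j$ for some $j\in[k/2,k]$, and $j\in\cJ_K(x)\cap\cJ_K(y)$. The definition of $\cS_n$ would give $|x-y|<r_j$, a contradiction.

By \eqref{eq:sigma}, almost surely $k$ is defined for large $n$, and $k/\log k\sim\frac12\log n$. In particular,
\begin{equation}\label{eq:k}
\log k\sim\log\log n,\qquad r_{\lceil k/2\rceil}=n^{-1/4+o(1)} .
\end{equation}
If $\theta\notin K$, then $\cS_n$ is eventually empty, since $K$ is closed and $\hat\theta_n\to\theta$. This proves (b).

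Let $\theta\in K$. By time inversion and the reflection principle, for large $j$,
\[ P\left(\sup_{t\ge n_j}\frac{|W(t)|}t\ge\frac{u_j-16/u_j}{\sqrt{n_j}}\right)\le2P\left(|Z|\ge u_j-\frac{16}{u_j}\right)\le Cw_j . \]
We apply the Borel--Cantelli lemma with \eqref{eq:suff}, and then Lemma \ref{lem:MLE}, \eqref{eq:nj} and \eqref{eq:band}. Almost surely, for all large $j$ with $j+3\in\cJ_K(\theta)$,
\begin{equation}\label{eq:sup}
\sup_{t\ge n_j}|\hat\theta_t-\theta|<\frac{\sigma(u_j-15/u_j)}{\sqrt{n_j}}\le\frac{r_j}2\left(1-\frac3{\log j}\right)\le\frac{r_{j+3}}2 .
\end{equation}

By \eqref{eq:sigma} and \eqref{eq:k}, $|\log(\hat\sigma_n/\sigma)|\le1/(2\log k)$ for large $n$. It follows from \eqref{eq:band} that
\[ 2a_n>\frac{\sigma}{\hat\sigma_n}\,r_{k-1}\ge r_k,\qquad 2a_{t_{n,j}}\le\frac{\sigma}{\hat\sigma_n}\,r_{j-2}\le r_{j-3}\quad(k/2\le j\le k). \]
The second inequality gives $t_{n,j}\ge n_{j-3}$. Hence, for large $n$, \eqref{eq:sup} shows that $\theta$ satisfies the second condition defining $\cS_n$. It satisfies the first by \eqref{eq:k} and Lemma \ref{lem:MLE}. Thus $\theta\in\cS_n$, and $|T_n-\theta|\le r_k/2<a_n$. This proves (a).
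\end{proof}

We now construct the sets. For $l\ge1$ let
\[ B_l\coloneqq b(l+15),\qquad L_l\coloneqq(B_1\cdots B_l)^{-1},\qquad L_0\coloneqq1 . \]
The sequence $(B_l)$ is increasing and $B_1>2$. Choose integers $M_l$ with $1\le M_l\le B_l/2$. Start from $[0,1]$ at level $0$, and replace each interval $[x,x+L_{l-1}]$ of level $l-1$ by the intervals
\[ x+\frac{iL_{l-1}}{M_l}+[0,L_l],\qquad0\le i<M_l, \]
of level $l$. Since $L_{l-1}/M_l\ge2L_l$, distinct intervals of level $l$ are at distance at least $L_l$. Let $K$ be the resulting compact set. Let $\cJ^{(l)}$ be the set of $j$ such that $\Delta_j$ contains the distance of two points of $K$ that are first separated at level $l$. Each $\cJ^{(l)}$ is finite, it is empty if $M_l=1$, and $\cJ_K(x)\subset\bigcup_l\cJ^{(l)}$ for all $x\in K$.

\begin{Lem}\label{lem:Cantor}
\textup{(i)} For large $l$, $\#\cJ^{(l)}\le CM_l$, and every $j\in\cJ^{(l)}$ satisfies $j-3\ge lB_l/2$.

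\noindent\textup{(ii)} If $0<s<1$ and $M_l\ge B_l^s$ for all large $l$, then $\cH^s(K)>0$.

\noindent\textup{(iii)} $\displaystyle\dim_PK\ge\limsup_{l\to\infty}\frac{\log(M_1\cdots M_l)}{\log(B_1\cdots B_l)}$.
\end{Lem}

\begin{proof}
(i) The distance of two points first separated at level $l$ lies in one of the intervals
\[ I_i\coloneqq\frac{iL_{l-1}}{M_l}+[-L_l,L_l]\subset[L_l,L_{l-1}],\qquad1\le i<M_l . \]
Since $\log(1/L_l)\sim l\log\log l$, a band $\Delta_j$ meeting $[L_l,L_{l-1}]$ has $j/\log j\sim l\log\log l$. Hence $\log j\sim\log l$ and $j\sim lB_l$, which gives the second assertion.

By \eqref{eq:band}, on the logarithmic scale each such band has length at least $1/(4\log l)$ for large $l$. On the same scale $I_i$ has length $\log\frac{1+t}{1-t}\le3t$, where $t=M_l/(iB_l)\le1/2$. Therefore
\[ \#\cJ^{(l)}\le\sum_{1\le i<M_l}\left(2+\frac{12M_l\log l}{iB_l}\right)\le2M_l+12M_l\,\frac{(1+\log B_l)\log l}{B_l}\le CM_l . \]

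(ii) Let $\mu$ give mass $(M_1\cdots M_l)^{-1}$ to each interval of level $l$. By assumption this mass is at most $CL_l^s$. An interval of length $r\in[L_l,L_{l-1})$ meets at most one interval of level $l-1$, and at most $2+rM_l/L_{l-1}$ intervals of level $l$. So its mass is at most $2CL_l^s+CrL_{l-1}^{s-1}\le3Cr^s$. The mass distribution principle gives $\cH^s(K)>0$.

(iii) With $\mu$ defined in the same way, $\mu([x-L_l/2,x+L_l/2])\le(M_1\cdots M_l)^{-1}$ for $x\in K$. So the upper local dimension of $\mu$ at every point of $K$ is at least the stated upper limit. A Borel set of positive measure on which the upper local dimension is at least $t$ has packing dimension at least $t$ \cite[Proposition 2.3]{Falconer}.
\end{proof}

We now prove Theorem \ref{thm:upper}. By Lemma \ref{lem:series}, $\sum_jw_jb(j)^{s-1}<\infty$ for every $m$. If $s=1$, then \eqref{eq:suff} holds for $K=[0,1]$.

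If $s<1$, take $M_l\coloneqq\min\{\lceil B_l^s\rceil,\lfloor B_l/2\rfloor\}$. Then $\cH^s(K)>0$ by Lemma \ref{lem:Cantor}(ii). The inequality $lB_l\le2N$ implies $l\le CN/b(N)$ and $M_l\le Cb(N)^s$. Hence, by Lemma \ref{lem:Cantor}(i), for every $\theta\in K$,
\[ \#\{j\le N:j+3\in\cJ_K(\theta)\}\le C+C\sum_{l\,:\,lB_l\le2N}M_l\le CNb(N)^{s-1}. \]
Now \eqref{eq:Abel} gives \eqref{eq:suff}, and Proposition \ref{prop:estimator} proves Theorem \ref{thm:upper}.

\begin{Rem}\label{rem:MLE}
Suppose that $\sum_n\Gamma_1(\psi_n)/n<\infty$. Then $\sum_jw_j<\infty$, so for any $\theta$ the proof of \eqref{eq:sup} applies to all large $j$. Since $2a_n>r_{j+1}$ for $n_j\le n<n_{j+1}$, the MLE eventually stays within the envelope, almost surely. If the series diverges, then $\Theta_m(\hat\theta,\psi)$ is Lebesgue null by Theorem \ref{thm:lower}. It is also translation invariant, so it is empty. This recovers the Kolmogorov--Erd\H{o}s test for the MLE, which can also be read off from Lemma \ref{lem:MLE} and the classical test for $W$.
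\end{Rem}

\section{Proof of Theorem \ref{thm:regular}}\label{sec:regular}

For (i) we count the bands seen from a point of $K$ and apply Proposition \ref{prop:estimator}. For (ii) we integrate \eqref{eq:label} against $\mu\otimes\mu$, which takes the place of Proposition \ref{prop:cover}.

Both parts use the following standard consequence of \eqref{eq:AR}, obtained by taking maximal separated subsets. If $x\in K$ and $0<r\le R\le1$, then $K\cap[x-R,x+R]$ is covered by at most $C(R/r)^s$ intervals of length $r$, and $K$ is covered by at most $Cr^{-s}$ such intervals.

We show (i). Fix $\theta\in K$ and a large $N$. For each integer $0\le k\le N/\log N$, the set
\[ \{|y-\theta|:y\in K\}\cap(e^{-k-1},e^{-k}] \]
is covered by at most $C(\log N)^s$ subintervals of $(e^{-k-1},e^{-k}]$ of length at most $e^{-k}/\log N$. On the logarithmic scale each of them has length at most $e/\log N$. By \eqref{eq:band}, it meets at most $8$ bands $\Delta_j$ with $j\le N$. Summing over $k$, we obtain
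\[ \#(\cJ_K(\theta)\cap[1,N])\le CN(\log N)^{s-1}. \]
Lemma \ref{lem:series} and \eqref{eq:Abel} give \eqref{eq:suff}, and Proposition \ref{prop:estimator} proves (i).

We show (ii) by contraposition. Suppose that $\mu(\Theta_m(T,\psi))>0$. Then $\mu(\Theta)>0$ for one of the sets $\Theta$ in Proposition \ref{prop:key}. Let
\[ V(r)\coloneqq(\mu\otimes\mu)\{(\theta,\theta')\in\Theta^2:|\theta-\theta'|\le r\}. \]
Partition $K$ into at most $Cr^{-s}$ Borel sets of diameter at most $r$. The Cauchy--Schwarz inequality and \eqref{eq:AR} give
\begin{equation}\label{eq:V}
cr^s\le V(r)\le Ar^s,\qquad0<r\le1,
\end{equation}
where $c$ depends on $\mu(\Theta)$.

Put
\[ y_j\coloneqq(\log j)^sr_j^{-s}\left(V(r_{j-1})-V(r_j)\right)\ge0 . \]
By \eqref{eq:AR} and \eqref{eq:band}, $\mu\{\theta':|\theta-\theta'|\in\Delta_j\}\le C(r_j/\log j)^s$ for every $\theta$. So \eqref{eq:label} and symmetry give
\[ y_j\le C\mu\{\theta\in\Theta:j\in\cC(\theta)\},\qquad j\ge j_0 . \]
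Integrating \eqref{eq:cost}, we conclude that $\sum_jw_jy_j<\infty$.

On the other hand, summation by parts, \eqref{eq:V} and \eqref{eq:band} show that for large $N$,
\begin{align*}
\sum_{N/2<j\le N}r_j^{-s}\left(V(r_{j-1})-V(r_j)\right)&\ge\sum_{N/2<j<N}V(r_j)\left(r_{j+1}^{-s}-r_j^{-s}\right)-r_N^{-s}V(r_N)\\
&\ge c\sum_{N/2<j<N}\left(\left(\frac{r_j}{r_{j+1}}\right)^s-1\right)-A\ge\frac{cN}{\log N}.
\end{align*}
Hence $\sum_{j\le N}y_j\ge cN(\log N)^{s-1}$. By \eqref{eq:Abel}, $\sum_jw_j(\log j)^{s-1}<\infty$. By Lemma \ref{lem:series}, $\sum_n\widetilde\Gamma_s(\psi_n)/n<\infty$. This proves (ii).

\section{Proof of Theorem \ref{thm:dim}}\label{sec:dim}

The upper bounds come from Theorem \ref{thm:lower} and Proposition \ref{prop:cover}. The lower bounds come from two choices of $(M_l)$ in Lemma \ref{lem:Cantor}. For the packing dimension, the set branches only on a sparse sequence of long blocks of levels, which accounts for the gap between the two formulas.

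Let $p\coloneqq(\beta+1)/2$. By \eqref{eq:nj}, $u_j^2=2\log j+(\beta-2)\log\log j+O(1)$. Hence, for every $m$,
\begin{equation}\label{eq:w}
w_j\asymp\frac{(\log j)^{1-p}}j .
\end{equation}

We first prove the upper bounds. Let $0<s\le1$. If $s\ge p-1$, then $\sum_jw_jb(j)^{s-1}=\infty$ by \eqref{eq:w}. Lemma \ref{lem:series} and Theorem \ref{thm:lower} give $\cH^s(\Theta_m(T,\psi))=0$. Thus $\dim_H\Theta_m(T,\psi)\le[p-1]_0^1$.

Next let $0<s\le1$ with $s>p$, and let $\Theta$ be one of the sets in Proposition \ref{prop:key}. By \eqref{eq:cost} and the monotonicity of $(w_j)$,
\[ \#(\cC(\theta)\cap[1,N])\le\frac1{w_N}\le CN(\log N)^{p-1}=o\left(Nb(N)^{s-1}\right), \]
uniformly in $\theta\in\Theta$. So $\Theta=\Theta^{(N)}$ for all large $N$. Since $r_{N+1}/r_N\to1$, Proposition \ref{prop:cover} shows that $\Theta$ has upper box dimension at most $s$. Packing dimension is countably stable and is at most upper box dimension. Therefore $\dim_P\Theta_m(T,\psi)\le[p]_0^1$.

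We turn to the lower bounds. When the claimed value is $0$, Proposition \ref{prop:estimator} applies to $K=\{0\}$. In the remaining cases we use the sets of Lemma \ref{lem:Cantor}. By part (i) of that lemma and \eqref{eq:w}, for large $l$,
\[ \sum_{j\in\cJ^{(l)}}w_{j-3}\le CM_l\,\frac{(\log l)^{1-p}}{lB_l}\le\frac{CM_l}{l(\log l)^p}. \]
By Proposition \ref{prop:estimator}, $\psi$ is therefore attainable on $K$ whenever
\begin{equation}\label{eq:M}
\sum_{l\ge2\,:\,M_l>1}\frac{M_l}{l(\log l)^p}<\infty .
\end{equation}

Suppose that $p>1$, and let $s\coloneqq\min\{1,p-1\}$. Take
\[ M_l\coloneqq\left\lfloor\frac{(\log l)^s}{(\log\log l)^2}\right\rfloor \]
for all sufficiently large $l$, and $M_l\coloneqq1$ for the other $l$. Then $1\le M_l\le B_l/2$ and \eqref{eq:M} holds. For every $s'\in(0,s)$ we have $M_l\ge B_l^{s'}$ for large $l$. By Lemma \ref{lem:Cantor}(ii), $\dim_HK\ge s$.

Finally, suppose that $p>0$. Choose positive numbers $s_k$, $k\ge2$, strictly increasing to $\min\{1,p\}$. Choose integers $l_k\ge2$ with $l_{k+1}\ge kl_k$, so large that
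\[ \lceil B_l^{s_k}\rceil\le\frac{B_l}2\quad\text{and}\quad\frac{\lceil B_l^{s_k}\rceil}{(\log l)^p}\le\frac1{k2^k}\qquad\text{for all }l>l_k . \]
Let $M_l\coloneqq\lceil B_l^{s_k}\rceil$ for $l_k<l\le kl_k$, and $M_l\coloneqq1$ outside these blocks. The $k$th block contributes at most $2^{-k}$ to the sum in \eqref{eq:M}, so \eqref{eq:M} holds. Since $(B_l)$ is increasing, at $l=kl_k$ we have
\[ \log(M_1\cdots M_l)\ge s_k\left(1-\frac1k\right)\log(B_1\cdots B_l). \]
By Lemma \ref{lem:Cantor}(iii), $\dim_PK\ge\min\{1,p\}$.

In each case $K\subset\Theta_m(T,\psi)$ for the estimator of Proposition \ref{prop:estimator}, so the upper bounds show that equality holds. This proves Theorem \ref{thm:dim}.

\end{document}
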